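# Optimal Excitation for Non-Linearity Recovering in Hammerstein Systems

Claude

*Autonomous unpublished manuscript*

**Abstract:** *The paper determines how accurately the non-linearity of a Hammerstein system can be recovered when the input is chosen freely, with feedback allowed. The noise is white and Gaussian, the system starts at rest, and two reference inputs fix the shift and scale of the non-linearity. For strictly stable dynamics, the minimax error over all experiments is found, with its asymptotic constant, for Haar spaces of growing dimension and for periodic Sobolev balls. It is attained without knowing the dynamics. The error is that of a memoryless system whose squared gain lies between $9/(2\pi^2)$ and $1$ times the squared $H_\infty$ norm of the dynamics, whereas a white uniform input yields only the squared $H_2$ norm. A three-phase input guarantees the fraction $9/(2\pi^2)$, which is sharp for Haar spaces. For known finite-order dynamics with no poles outside the unit circle, and Hölder smoothness $s$, the finite-sample minimax error is found up to factors depending only on $s$ and the order. Undamped modes of highest multiplicity $q\ge1$ give the rate $N^{-2s(2q+1)/(2s+2q+1)}$. Feedback attains this rate for each such system without knowing it, and no i.i.d. input does.*

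**Keywords:** Hammerstein system, Non-linearity recovering, Input design, Minimax error, Haar approximation.

## 1. INTRODUCTION

A Hammerstein system is a static non-linearity followed by linear dynamics. When the form of the non-linearity is unknown, it has to be recovered by a non-parametric method, and such methods need long records. In an identification experiment the input is often at our disposal. One should therefore ask which input makes the best use of the measurement time, and what accuracy it gives.

Earlier work bearing on this question falls into three groups:

1. Non-parametric identification with an i.i.d. input (Greblicki and Pawlak, 1986, 2008; Hasiewicz, 2000);
2. Input design for parametric models, linear (Goodwin and Payne, 1977; Wagenmaker and Jamieson, 2020) or non-linear (Larsson *et al.*, 2010; Valenzuela *et al.*, 2015; De Cock *et al.*, 2016; Umenberger and Schön, 2019);
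3. Statistical design for static non-parametric regression (Castro *et al.*, 2005; Efromovich, 2007) and for treatments with carry-over effects (Kushner, 1997; Kempton *et al.*, 2001).

Our starting point is in the first group. Hasiewicz (2000) analysed modular Haar networks, in which the dynamics act as additional noise, and concluded from his error bounds that the uniform density is the most favourable one for training. That comparison concerns the distribution of the input values and leaves open their order in time.

For linear systems, the second group shows how to exploit this order by shaping the input spectrum. In a Hammerstein system, however, the dynamics are driven by the output of the unknown non-linearity. The non-linear methods optimize the input numerically for a given parametric model; see Schoukens and Ljung (2019) for a survey.

In the third group, feedback is known not to improve the rate on Hölder classes in static regression. The proportional carry-over model of Kempton *et al.* (2001) is a Hammerstein system with one lag and finitely many input levels. From that literature we borrow the idea of describing a design by its pattern of repetitions. We know of no earlier exact minimax theory for non-parametric Hammerstein identification in Gaussian noise in which the infimum runs over all inputs.

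In this paper we give such a theory, under the assumptions of Section 2. For strictly stable dynamics, the exact asymptotic error is governed by an effective gain which is always within the factor $2\pi^2/9\approx2.19$ of the peak power gain. The saving in measurement time over a white uniform input can be arbitrarily large. For undamped dynamics the exponent itself improves. For example, a Lipschitz non-linearity followed by an undamped oscillator can be recovered with mean square error of order $N^{-6/5}$. An i.i.d. input gives at best $N^{-1}$, and the rate for stable dynamics is $N^{-2/3}$.

Section 2 states the problem and Section 3 studies the effective gain. Section 4 constructs the estimate, and Section 5 proves its optimality. Section 6 treats finite samples and arbitrarily weak damping. Section 7 deals with unknown undamped dynamics, and Section 8 concludes.

## 2. THE EXCITATION PROBLEM

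The system starts at rest and generates the data

$$y_k=\sum_{p=0}^{k-1}\lambda_pR(x_{k-p})+z_k,\qquad k=1,\dots,N. \tag{2.1}$$

The impulse response $\lambda$ is real and not identically zero, and $\lambda_p=0$ for $p<0$. Three assumptions hold throughout.

**Assumption 1:** The $z_k$ are independent $N(0,\sigma^2)$ variables, with $\sigma>0$.

**Assumption 2:** The function $R$ is to be recovered on $[0,1)$. The admissible inputs are the points of $[0,1)$ and two further reference inputs $a_0,a_1$, with $R(a_0)=0$ and $R(a_1)=1$.

**Assumption 3:** Each $x_k$ is a measurable function of $y_1,\dots,y_{k-1}$ and of a random seed independent of the noise. Such a rule is called an *experiment*. The estimate $\hat R$ may use the seed and all outputs.

The reference inputs remove the usual ambiguity of shift and scale. We place them outside $[0,1)$ so that they do not constrain the following classes:

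- $\mathcal H(D,M)$, the functions bounded by $M$ and constant on each of $D=2^m$ equal cells. Here $M>0$ is fixed, $D\to\infty$ and $D/N\to0$.
- $\mathcal W(s,Q)$, $s>1/2$, the real functions $\sum_j\theta_je^{2\pi ijx}$ with $\sum_j\max(1,|j|)^{2s}|\theta_j|^2\le Q$.
- $\mathcal C(s,B)$, $s>0$, the functions whose Hölder norm of order $s$, including the supremum norm, is at most $B$.

With $\|\cdot\|$ the norm of $L^2[0,1)$, we wish to find

$$\mathcal E_N(\mathcal F)=\inf_{\text{experiment},\ \hat R}\ \sup_{R\in\mathcal F}E\|\hat R-R\|^2 . \tag{2.2}$$

The infimum includes procedures that know $\lambda$. The dynamics will satisfy one of two conditions.

**Assumption 4** (strict stability, Sections 3–5): $\sum_p(1+p)|\lambda_p|<\infty$.

**Assumption 5** (finite order, Sections 6–7): $\lambda_p=\mathbf c^{\mathsf T}\mathbf A^{p-1}\mathbf b$ for $p\ge1$, where $\mathbf A$ is a real $d\times d$ matrix with eigenvalues in the closed unit disc.

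## 3. INPUT PATTERNS AND THE EFFECTIVE GAIN

Put

$$\Lambda(\omega)=\sum_p\lambda_pe^{-i\omega p},\qquad \rho_k=\sum_p\lambda_p\lambda_{p+k}.$$

Thus $\rho_0$ is the squared $H_2$ norm and $\|\Lambda\|_\infty$ is the $H_\infty$ norm.

A *pattern* of length $T$ is a random partition of $\{1,\dots,T\}$ into groups, together with random real offsets $t_1,\dots,t_T$. Their joint law is arbitrary. Write $k\sim l$ when $k$ and $l$ are in the same group. To *play* the pattern, we draw it, give each group $A$ an independent uniform level $U_A\in[0,1)$, and apply

$$x_k=U_A+t_k \bmod 1,\qquad k\in A.$$

Every $x_k$ is then uniform. The *profile* of the pattern is the continuous function

$$J(\xi)=\frac1T\,E\sum_{k\sim l}\rho_{k-l}\cos2\pi\xi(t_k-t_l). \tag{3.1}$$

The contribution of a group $A$ to the sum is the output energy for the signal $1_A(k)e^{2\pi i\xi t_k}$. Hence $0\le J\le\|\Lambda\|_\infty^2$. The *white* pattern consists of singletons and has $J=\rho_0$. Mixing patterns of equal length mixes their profiles, and rescaling the offsets dilates the profile.

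Let $w(\xi)=(1-|\xi|^s)_+^2$ and $\bar w=\int w=4s^2/((s+1)(2s+1))$. Define the *effective gains*

$$\kappa=\sup_{\text{patterns with zero offsets}}J,\qquad \frac1{\kappa_s}=\inf_{\text{all patterns}}\frac1{\bar w}\int_{-1}^1\frac{w(\xi)}{J(\xi)}\,d\xi . \tag{3.2}$$

The *three-phase pattern* of frequency $\omega$ has zero offsets. It divides the circle into three equal arcs and groups the times $k$ by the arc containing $\omega k+\Theta$, where $\Theta$ is a uniform angle. Parseval's identity for the indicators of the arcs gives

$$P(k\sim l)=\sum_{r\in\mathbb Z}b_re^{ir\omega(k-l)},\qquad b_0=\frac13,\quad b_r=\frac{3\sin^2(\pi r/3)}{\pi^2r^2}.$$

Since $\sum_k|k\rho_k|<\infty$, its profile satisfies, uniformly in $\omega$,

$$J=\sum_rb_r|\Lambda(r\omega)|^2+O(1/T)\ \ge\ \frac9{2\pi^2}|\Lambda(\omega)|^2-O(1/T). \tag{3.3}$$

Two or four phases would give only $4/\pi^2$. The special role of three comes from the planar propeller inequality (cf. Khot and Naor, 2009), whose proof we include.

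**LEMMA 1.** If $\Theta$ is a uniform angle and $A_\nu$ are finitely many disjoint events, then
$$\sum_\nu\big|E[e^{i\Theta}1_{A_\nu}]\big|^2\le\frac9{4\pi^2}.$$

**PROOF.** Call the expectations $c_\nu$ and the sum $\Sigma$. Then
$$\Sigma\le E\max_\nu(\operatorname{Re}\bar c_\nu e^{i\Theta})_+.$$
The angles at which $\nu$ is the first index to attain a positive maximum form an arc of length $2\alpha_\nu\le\pi$, and $\sum\alpha_\nu\le\pi$. Hence $\Sigma\le\pi^{-1}\sum|c_\nu|\sin\alpha_\nu$, and so $\Sigma\le\pi^{-2}\sum\sin^2\alpha_\nu$.

Add an angle to make the total $\pi$. While there are at least four angles, merge the two smallest. Their sum is at most $\pi/2$, so
$$\sin^2(\alpha+\beta)-\sin^2\alpha-\sin^2\beta=2\sin\alpha\sin\beta\cos(\alpha+\beta)\ge0.$$
We end with the angles of a possibly degenerate triangle, whose squared sines sum to at most $9/4$. ∎

**THEOREM 1.** Let Assumption 4 hold.

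(a) We have
$$\max\Big\{\rho_0,\ |\Lambda(0)|^2,\ \frac9{2\pi^2}\|\Lambda\|_\infty^2\Big\}\le\kappa\le\kappa_s\le\|\Lambda\|_\infty^2 .$$

(b) If $\lambda_p=a^p\cos\omega p$ with $\omega/\pi$ irrational, then $\kappa/\|\Lambda\|_\infty^2\to9/(2\pi^2)$ as $a\uparrow1$.

(c) We have $\kappa=\rho_0$ if and only if $\rho_k\le0$ for all $k\ge1$. The same is true of $\kappa_s$ for $s\le1$. For $s\ge2$, we have $\kappa_s=\rho_0$ if and only if $|\Lambda|$ is constant.

**PROOF.** (a) The three lower bounds come from the white pattern, one long group, and (3.3). The other inequalities follow from (3.2) and $J\le\|\Lambda\|_\infty^2$.

(b) Put $h_p=a^pe^{i\omega p}$ for $p\ge0$, and $Z_A=h*1_A$. The energy of a group is
$$\sum_k(\operatorname{Re}Z_A(k))^2=\tfrac12\sum_k|Z_A(k)|^2+\tfrac12\operatorname{Re}\sum_kZ_A(k)^2 .$$
By Parseval's identity, the last sum has modulus at most $|A|\sup_\theta|\hat h(\theta)\hat h(-\theta)|=O(|A|/(1-a))$.

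Let $X$ have the law $P(X=p)=(1-a)a^p$. Then
$$(1-a)Z_A(k)=E\big[e^{i\omega X}1\{k-X\in A\}\big].$$
For every integer $r\ne0$, $Ee^{ir\omega X}=(1-a)/(1-ae^{ir\omega})\to0$. So $X$ can be coupled with a uniform angle $\Theta$ in such a way that $E|e^{i\omega X}-e^{i\Theta}|\to0$. Lemma 1 now gives
$$\sum_A|Z_A(k)|^2\le\Big(\frac9{4\pi^2}+o(1)\Big)(1-a)^{-2},$$
uniformly in $k$ and in the partition.

The times $k>T$ contribute an amount bounded independently of $T$. We may let $T\to\infty$, because repeating a pattern with new groups preserves $J$. Thus $\kappa\le(9/(8\pi^2)+o(1))(1-a)^{-2}$. Since $\|\Lambda\|_\infty^2\sim\frac14(1-a)^{-2}$, part (a) completes the proof of (b).

(c) Let $\hat w(t)=\int w(\xi)\cos2\pi\xi t\,d\xi$. Suppose $\rho_k\hat w(t)>0$ for some $k\ge1$ and some $t$. In the white pattern of length $k+1$, join the first and last times with probability $\eta$, with offset difference $t$. Then
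$$J(\xi)=\rho_0+\frac{2\eta\rho_k}{k+1}\cos2\pi\xi t .$$
The derivative of $\int w/J$ at $\eta=0$ is negative, so $\kappa_s>\rho_0$. If there are no such $k$ and $t$, then $\int wJ\le\bar w\rho_0$ for every pattern, and the Cauchy–Schwarz inequality gives $\kappa_s\le\rho_0$. The same argument with $t=0$ treats $\kappa$.

For $s\le1$, $w$ is convex on $[0,\infty)$, so $\hat w\ge0$ by Pólya's criterion. For $s=2$, $\hat w$ is a Bessel function of order $5/2$ divided by a power, and it changes sign. For $s>2$, $w(\xi)=1+o(\xi^2)$ cannot be a characteristic function, so $\hat w$ again changes sign. In these last two cases the condition reads $\rho_k=0$ for all $k\ge1$. ∎

**Remark 1.** If $|\Lambda|$ peaks at zero frequency, both gains equal $|\Lambda(0)|^2$. For the resonator in (b), $\kappa/\rho_0\sim9/(2\pi^2(1-a))$, which is unbounded. A single set of integers can concentrate a slightly larger energy fraction, $0.4613\ldots$, near a given pair of opposite frequencies (Anderson *et al.*, 2007). Our constant $0.4559\ldots$ differs because the groups must partition the time axis.

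## 4. SELF-TUNING NETWORK

The error we aim at is

$$\Psi_N=\frac{\sigma^2D}{N\kappa}\qquad\text{for }\mathcal H(D,M), \tag{4.1}$$

and, for $\mathcal W(s,Q)$,

$$\Psi_N=\min_{D>0}\Big\{QD^{-2s}+\frac{\sigma^2\bar wD}{N\kappa_s}\Big\}=\big((2s+1)Q\big)^{\frac1{2s+1}}\Big(\frac{2s}{s+1}\cdot\frac{\sigma^2}{N\kappa_s}\Big)^{\frac{2s}{2s+1}} . \tag{4.2}$$

The second expression is the bound of Pinsker (1980) for a memoryless system with squared gain $\kappa_s$.

### 4.1. Experiment and Training

In the Haar case let $\phi_0,\dots,\phi_{D-1}$ be the Walsh functions and put $D_0=D$. In the Sobolev case let $\phi_j(x)=e^{2\pi ijx}$ and $D_0=\lceil N^{1/(2s+1)}\rceil$. In both cases $|\phi_j|=1$, $\phi_0=1$ and $\Psi_N\asymp D_0/N$. We write $\theta_j=\int R\bar\phi_j$, and $M$ for a bound on $|R|$ over the class.

Put $n=\lceil\log\min(D_0,N/D_0)\rceil$ and $N_1=\lfloor N/n\rfloor$. Then $n\to\infty$, while every power of $n$ is both $o(D_0)$ and $o(N/D_0)$.

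The experiment has three stages, each followed by $2n$ samples with input $a_0$. Sums over $k$ refer to the current stage, and the $\varepsilon_k$ are independent random signs.

*Stage 1* ($N_1$ samples). Apply $a_1$ if $\varepsilon_k=1$ and $a_0$ otherwise. For $0\le p<2n$ compute
$$\tilde\lambda_p=\frac2{N_1}\sum_k\varepsilon_ky_{k+p},$$
and set the other $\tilde\lambda_p$ to zero. Round these numbers to multiples of $1/N$, which makes all later choices measurable. Let $g_p=\tilde\lambda_p1\{p<n\}$, and write $J^g$ for profiles computed with $g$ in place of $\lambda$.

*Stage 2* ($N_1$ samples). Draw independent uniform $U_k$. Apply $U_k$ if $\varepsilon_k=1$ and $a_0$ otherwise. For $|j|<D_0$ compute
$$\tilde\theta_j=\frac2{N_1\|g\|_2^2}\sum_k\varepsilon_k\bar\phi_j(U_k)\sum_pg_py_{k+p}.$$
Set the other $\tilde\theta_j$ to zero and put $\tilde R=\sum_j\tilde\theta_j\phi_j$.

*Stage 3.* Among integers $D\ge1$ and patterns with $T\le n$ and $J^g\ge n^{-1/4}$, minimize

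$$V=QD^{-2s}+\frac{\sigma^2}N\sum_{0<|j|<D}\frac{\ell_j^2}{J^g(j)},\qquad \ell_j=(1-|j/D|^s)_+, \tag{4.3}$$

to within the factor $1+1/n$. In the Haar case $D$ is given, the offsets are zero, $\ell_j=1$, and the first term is omitted.

Play independent copies of the chosen pattern during the remaining $N'\sim N$ samples, where $N'$ is a multiple of $T$. Form the filtered residuals
$$v_k=\sum_pg_p\Big(y_{k+p}-\sum_{l\text{ in Stage 3}}\tilde\lambda_{k+p-l}\tilde R(x_l)\Big).$$
Put $\tilde\alpha_k=\sum_pg_p\tilde\lambda_{p+k}$. For $j\ne0$ make the one-step correction

$$\hat\theta_j=\tilde\theta_j+\frac1{N'\tilde\gamma_j}\sum_k\bar\phi_j(x_k)v_k,\qquad \tilde\gamma_j=\frac1T\,E\sum_{k\sim l}\tilde\alpha_{k-l}e^{2\pi ij(t_l-t_k)}, \tag{4.4}$$

where the expectation is over one copy of the pattern. The estimate $\hat R$ is
$$\tilde\theta_0+\sum_{0<|j|<D}\ell_j\hat\theta_j\phi_j,$$
clipped to $[-M,M]$. If any step is undefined, put $\hat R=0$.

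**Remark 2.** In the Haar case $\tilde\gamma_j$ does not depend on $j$, and (4.4) needs only the sum of the $v_k$ in each cell. It can therefore be computed by the modular network of Hasiewicz (2000), with $v_k$ in place of $y_k$.

### 4.2. Accuracy

The following bound controls the interference between different inputs.

**LEMMA 2.** Let $X_1,\dots,X_{N'}$ consist of independent blocks of length $T$. If $|f|\le1$ and $E|h(X_l)|^2\le H^2$ for all $l$, then
$$\operatorname{var}\sum_{k,l}\beta_{k-l}f(X_k)h(X_l)\le4TN'H^2\|\beta\|_1^2 .$$

**PROOF.** Fix the lag $k-l$. Each product involves at most two blocks, so it is correlated with at most $4T$ products of that lag. Each covariance has modulus at most $H^2$. Now sum over the lags by Minkowski's inequality. ∎

**THEOREM 2.** Let Assumptions 1–4 hold, and let $\mathcal F$ be $\mathcal H(D,M)$ or $\mathcal W(s,Q)$. The above procedure uses only $N$, $\sigma$ and the parameters of the class. For every fixed $\lambda$ it satisfies
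$$\sup_{R\in\mathcal F}E\|\hat R-R\|^2\le(1+o(1))\Psi_N .$$

**PROOF.** Constants may depend on $\lambda$, $\sigma$ and the class, but not on $R$ or $N$. By Assumption 4, the outputs caused by earlier stages have bounded total absolute value. They change each unnormalized sum below by $O(1)$.

*Stage 1.* Before rounding, $\tilde\lambda_p$ is unbiased, with variance $O(n/N)$ by Lemma 2. So $\delta=\sum_{p<2n}|\tilde\lambda_p-\lambda_p|$ satisfies $E\delta^2\le Cn^3/N$. The event $\Omega=\{\delta\le1/n\}$ fails with probability at most $Cn^5/N=o(\Psi_N)$. The loss is bounded, so we may restrict all expectations to $\Omega$. On this event,

$$\|g-\lambda\|_1+\|\tilde\lambda-\lambda\|_1\le C/n,\qquad J^g=J+O(1/n), \tag{4.5}$$

uniformly over all patterns.

*Stage 2.* Given Stage 1, $\tilde\theta_j$ has mean $\theta_j\langle g,\lambda\rangle/\|g\|_2^2=\theta_j(1+O(\delta))$ and variance $O(n/N)$. Adding the truncation error in the Sobolev case, we obtain

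$$E1_\Omega|\tilde\theta_0-\theta_0|^2\le Cn^3/N,\qquad E1_\Omega\|\tilde R-R\|^2\le Cn^3D_0/N. \tag{4.6}$$

*The value of $V$.* Fix a pattern that is nearly optimal in (3.2). Mixing it slightly with the white pattern, we may assume $\inf J>0$, so that it is admissible for large $N$. In the Sobolev case take for $D$ the rounded minimizer in (4.2), and divide the offsets by $D$. The sum in (4.3) is then a Riemann sum. By (4.5), the selected value therefore satisfies $V\le(1+o(1))\Psi_N$ uniformly on $\Omega$. As $J^g$ is bounded, the selected $D$ is $O(D_0)$.

*Stage 3.* Condition on the first two stages. Let $\alpha_k=\sum_pg_p\lambda_{p+k}$, and define $\gamma_j$ from $\alpha$ as in (4.4). Apart from the effect of earlier stages,

$$v_k=\sum_l(\alpha-\tilde\alpha)_{k-l}R(x_l)+\sum_l\tilde\alpha_{k-l}(R-\tilde R)(x_l)+\sum_pg_pz_{k+p}. \tag{4.7}$$

For $j\ne0$ and any $h\in L^2$, averaging over the levels gives
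$$E\,\bar\phi_j(x_k)h(x_l)=1\{k\sim l\}\,e^{2\pi ij(t_l-t_k)}\int h\bar\phi_j .$$
So $N'^{-1}\sum_k\bar\phi_j(x_k)v_k$ has mean $(\gamma_j-\tilde\gamma_j)\theta_j+\tilde\gamma_j(\theta_j-\tilde\theta_j)$.

Only the $\lambda_p$ with $p<2n$ enter $\gamma_j$, because $T\le n$. Hence $|\gamma_j-\tilde\gamma_j|\le C\delta$. Moreover, (4.5) gives $\|\alpha-\tilde\alpha\|_1\le C/n$ and $\tilde\gamma_j=J^g(j)(1+O(n^{-3/4}))$.

Write $\hat\theta_j-\theta_j=\zeta_j+e_j$, where $\zeta_j$ comes from the last term of (4.7). Then $\zeta_j$ is centred and
$$E|\zeta_j|^2=\frac{\sigma^2J^g(j)}{N'|\tilde\gamma_j|^2}=(1+o(1))\frac{\sigma^2}{NJ^g(j)} .$$
Lemma 2 and the bound $|\tilde\gamma_j|^{-2}\le C\sqrt n$ yield
$$E|e_j|^2\le C\sqrt n\Big[\delta^2|\theta_j|^2+\frac nN\big(n^{-2}+\|\tilde R-R\|^2\big)+N^{-2}\Big].$$
Summing over $j$ and averaging over the first two stages with (4.6), we get at most
$$C\big[n^{7/2}/N+n^{-1/2}D_0/N+n^{9/2}(D_0/N)^2\big]=o(\Psi_N).$$

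Thus the $e_j$, and the error of $\tilde\theta_0$, are negligible. The squared shrinkage bias $\sum_j(1-\ell_j)^2|\theta_j|^2$ is at most $QD^{-2s}$ in the Sobolev case and zero in the Haar case. Together with the centred terms $\ell_j\zeta_j$, it gives at most $(1+o(1))V$. ∎

**Remark 3.** The search over patterns can be avoided. Take the three-phase pattern of length $n$ at the peak frequency of $g$. By (3.3) and (4.5), the same proof gives (4.1) and (4.2) with the gain replaced by $\frac9{2\pi^2}\|\Lambda\|_\infty^2$.

## 5. EFFICIENCY ANALYSIS

We now show that no experiment does better. Let $R=\sum_\nu\vartheta_\nu\psi_\nu$ on $[0,1)$, with finitely many bounded real orthonormal $\psi_\nu$. Give the $\vartheta_\nu$ independent, compactly supported, absolutely continuous prior densities, with Fisher informations $I^0_\nu$. Put $\psi_\nu=0$ at the reference inputs.

Even with feedback, the score of $\vartheta_\nu$ is the martingale sum $\sigma^{-2}\sum_kz_k\sum_l\lambda_{k-l}\psi_\nu(x_l)$. Its mean square is at most
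$$I_\nu=\sigma^{-2}E\sum_{k,l}\rho_{k-l}\psi_\nu(x_k)\psi_\nu(x_l).$$
The van Trees inequality (Gill and Levit, 1995) states that the Bayes error of a scalar parameter is at least the reciprocal of the mean Fisher information plus the prior information. Applying it with the other coordinates fixed, and then using Jensen's and Bessel's inequalities, we obtain

$$E\|\hat R-R\|^2\ge\sum_\nu\frac1{I_\nu+I^0_\nu}. \tag{5.1}$$

This route to Pinsker's bound follows Belitser and Levit (1995). Two further steps are needed here. The prior must be unfavourable for all experiments at once, and sums over integer frequencies must be compared with (3.2) for arbitrarily oscillating profiles. We begin with the latter.

**LEMMA 3.** For every $\eta>0$ there is $C_\eta$ such that, for all profiles $J$ and all real $D\ge2$,
$$\sum_{j\ne0}\frac{w(j/D)}{J(j)+\eta\rho_0}\ge\frac{\bar wD}{(1+\eta)\kappa_s}-C_\eta\log D .$$

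**PROOF.** Replace each offset $t_k$ by the fractional part of $t_k+U$, with one common independent uniform $U$. On $[0,1)$, the $j$-th Fourier coefficient of $e^{2\pi i\xi x}$ has squared modulus $S(\xi-j)$, where $S(u)=(\sin\pi u/\pi u)^2$. By Parseval's identity the new profile is
$$\bar J(\xi)=\sum_jS(\xi-j)J(j),\qquad\text{with }\sum_jS(\xi-j)=1.$$
The function $(\bar J+\eta\rho_0)/(1+\eta)$ is also a profile. By (3.2), dilation and Jensen's inequality,
$$\frac{\bar wD}{(1+\eta)\kappa_s}\le\int\frac{w(\xi/D)\,d\xi}{\bar J(\xi)+\eta\rho_0}\le\sum_j\frac{\int S(u)\,w((j+u)/D)\,du}{J(j)+\eta\rho_0}.$$
Since $w$ has bounded variation and bounded support,
$$\sum_j|w((j+u)/D)-w(j/D)|\le C\min(1+|u|,D).$$
The integral of this bound against $S$ is $O(\log D)$, and $\int S=1$. The term $j=0$ is bounded. ∎

**THEOREM 3.** Let Assumptions 1–4 hold, and let $\mathcal F$ be $\mathcal H(D,M)$ or $\mathcal W(s,Q)$. Then, with $\Psi_N$ as in (4.1)–(4.2),
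$$\mathcal E_N(\mathcal F)=(1+o(1))\Psi_N .$$

**PROOF.** The upper bound is Theorem 2.

*Haar case.* Let $\psi_\nu$ be $\sqrt D$ times the indicator of the $\nu$-th cell. The cosine-squared prior on $[-M/\sqrt D,M/\sqrt D]$ has $I^0_\nu=\pi^2D/M^2$. Group the times by the cell of $x_k$, with singletons for reference inputs. This is a pattern with zero offsets, so $\sum_\nu I_\nu\le DN\kappa/\sigma^2$. By (5.1) and convexity,
$$\mathcal E_N\ge\frac D{N\kappa/\sigma^2+\pi^2D/M^2}=(1+o(1))\Psi_N .$$

*Sobolev case.* Fix $\eta\in(0,1)$ and put $Q'=(1-\eta)Q$. For a profile $J$ of length $N$ and a non-negative even sequence $\tau$, define
$$\epsilon_j=\frac{\sigma^2}{N(J(j)+\eta\rho_0)},\qquad F(\tau,J)=\sum_{j\ne0}\frac{\tau_j}{1+\tau_j/\epsilon_j}.$$
Given $J$, take $\tau_j=\epsilon_j((D/|j|)^s-1)_+$, with $D$ chosen so that $\sum_{j\ne0}|j|^{2s}\tau_j=Q'$. As $\epsilon_j\asymp1/N$ uniformly in $J$, we have $D\asymp D_0$ and $|j|^{2s}\tau_j\le C/D_0$.

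With $\ell_j$ as in (4.3), the choice of $D$ says that $\sum_{j\ne0}\epsilon_j\ell_j(1-\ell_j)=Q'D^{-2s}$. Hence, by Lemma 3,

$$F(\tau,J)=\sum_{j\ne0}\epsilon_j\ell_j=Q'D^{-2s}+\sum_{j\ne0}\epsilon_j\ell_j^2\ge\frac{1-\eta}{1+\eta}\Psi_N-O\Big(\frac{\log N}N\Big). \tag{5.2}$$

All these $\tau$ belong to the compact convex set $\mathcal T$ of non-negative even sequences supported on $0<|j|\le CD_0$, with $\sum|j|^{2s}\tau_j\le Q'$ and $|j|^{2s}\tau_j\le C/D_0$. The profiles of length $N$ form a convex set. The function $F$ is continuous, concave in $\tau$ and convex in $J$. By the minimax theorem (Sion, 1958), one $\tau\in\mathcal T$ satisfies the lower bound in (5.2) for all $J$.

Take a bounded variable $Z$ with a smooth density, $EZ^2\le1$ and Fisher information at most $1+\eta$. A smoothly truncated Gaussian will do. For each $j\ge1$ with $\tau_j>0$, let the coefficients of $\sqrt2\cos2\pi jx$ and $\sqrt2\sin2\pi jx$ be independent copies of $\sqrt{\tau_j}Z$.

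Under this prior, any experiment defines a pattern. The times with $x_k\in[0,1)$ form one group with offsets $x_k$, and the others are singletons. If $J$ is its profile, the two values of $I_\nu$ at frequency $j$ have average at most $NJ(j)/\sigma^2$. By (5.1) and convexity, the Bayes error is at least $F(\tau,J)/(1+\eta)$.

By Hoeffding's inequality and the constraints on $\tau$, the prior leaves $\mathcal W(s,Q)$ with probability at most $e^{-cD_0}$. We may assume $\|\hat R\|^2\le Q$. The loss is then bounded, so this event is negligible. Let $N\to\infty$ and then $\eta\to0$. ∎

**Remark 4.** For an i.i.d. uniform input, $J(j)=\rho_0$ for all $j\ne0$, and in the Haar case $\sum_\nu I_\nu=DN(\rho_0+O(1/D))/\sigma^2$. The lower bounds then hold with $\rho_0$ in place of the effective gain. Theorem 1(c) thus shows when that input must be suboptimal.

## 6. FINITE SAMPLES AND WEAK DAMPING

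The gain is largest for weakly damped systems, but then a pattern must be long before the asymptotic formulae apply. We now give a result that is uniform in the damping. Assumption 5 replaces Assumption 4.

Let $H_L=(\lambda_{k-l})_{1\le k,l\le L}$, and let $G(L)=\|H_L\|_{\rm op}^2$ be the largest power gain over $L$ samples. Denote the singular values of $H_N$ by $\varsigma_1\ge\varsigma_2\ge\cdots$. Up to the end of the proof of Theorem 4, constants depend only on $d$ and $s$.

**LEMMA 4.** Let $L\ge2d$. There is a real causal filter $f$ with $\|f\|_1\le2^d$ such that $h=f*\lambda$ vanishes at lags above $L/2$, and its peak gain $\Pi$ satisfies $\Pi^2\asymp G(L)$. Moreover,

$$G(L')\le C(L'/L)^{2d}G(L)\quad(L'\ge L),\qquad \varsigma_j^2\le G(\lceil dN/j\rceil). \tag{6.1}$$

**PROOF.** Put $\ell=\lfloor L/(2d)\rfloor$. Let $f$ have generating function $\prod_\nu(1-\mu_\nu^\ell z^\ell)$, where the $\mu_\nu$ are the eigenvalues of $\mathbf A$. The Cayley–Hamilton theorem for $\mathbf A^\ell$ gives $h_p=0$ for $p>d\ell$.

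Apply to $h$ a complex sinusoid of length $L$ at its peak frequency. The output has modulus $\Pi$ at all times $k\in(L/2,L]$. Hence $\Pi^2/2\le4^dG(L)$.

Conversely, each of the $d$ factors of $f^{-1}$ has at most $\lceil L'/\ell\rceil$ non-zero coefficients at lags below $L'$, all of modulus at most one. So $G(L')\le\Pi^2\lceil L'/\ell\rceil^{2d}$. These two bounds prove $\Pi^2\asymp G(L)$ and the first part of (6.1).

Finally, cut the time axis into blocks of length $L'=\lceil dN/j\rceil$. Earlier inputs affect a block only through the $d$-dimensional state at its start. Thus $H_N$ differs from a block-diagonal matrix of squared norm at most $G(L')$ by a matrix of rank at most $d(\lceil N/L'\rceil-1)<j$. ∎

For lower bounds, fix a non-zero smooth function $\chi$ with $0\le\chi\le1$ and support in $[1/4,3/4]$. We use the prior

$$R(x)=\epsilon\sum_{\nu=0}^{D-1}\pm\chi(Dx-\nu),\qquad x\in[0,1), \tag{6.2}$$

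with independent fair signs. It is supported in $\mathcal C(s,B)$ if $\epsilon\le cBD^{-s}$. For an experiment, put $u_k=R(x_k)1\{x_k\in[0,1)\}$ and $K=E\,uu^{\mathsf T}$. Then $K_{kk}\le\epsilon^2$. The next lemma uses the feedback capacity argument of Cover and Pombra (1989).

**LEMMA 5.** If $\log\det(I+\sigma^{-2}H_NKH_N^{\mathsf T})\le D/8$, then every estimate has Bayes error at least $c\epsilon^2$.

**PROOF.** Subtract the known response to the reference inputs. Given the seed, the data are then equivalent to $H_Nu+z$. Let $K_\pm$ be the second-moment matrices of $H_Nu\pm z$.

Given the signs and the seed, $(H_Nu)_k$ depends only on $z_1,\dots,z_{k-1}$. So both vectors $H_Nu\pm z$ have conditional entropy equal to that of $z$. By the Gaussian entropy bound, $\det(K_-/\sigma^2)\ge1$, and the information about the signs is at most $\frac12\log\det(K_+/\sigma^2)$.

We have $(K_++K_-)/2=\sigma^2I+H_NKH_N^{\mathsf T}$. Concavity of $\log\det$ therefore bounds the information by $D/8$. The signs are independent, so their individual informations average at most $1/8$. By Pinsker's inequality, any guesses of the signs have average error probability at least $1/4$.

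Guess each sign from the inner product of $\hat R$ with its bump. Each wrong guess costs at least $\epsilon^2\|\chi\|^2/D$. ∎

**THEOREM 4.** Let Assumptions 1–3 and 5 hold. For all $N\ge2d$ and all $\sigma,B>0$,

$$\mathcal E_N(\mathcal C(s,B))\asymp\Delta:=\min\Big\{B^2,\ \min_{2d\le L\le N}\Big[B^2\Big(\frac LN\Big)^{2s}+\frac{\sigma^2}{L\,G(L)}\Big]\Big\}, \tag{6.3}$$

with constants depending only on $d$ and $s$. The upper bound uses knowledge of $\lambda$, and it also holds for the mean square error at every point.

**PROOF.** *Upper bound.* The zero estimate gives $B^2$. Next fix $L$, and take $f$ and $h$ from Lemma 4. For a sequence $u$ of length $L$, let $\|u\|_*$ be the Euclidean norm of $h*u$ on $(L/2,L]$.

The peak sinusoid has $\|\cdot\|_*\ge\Pi\sqrt{L/2}$. It is a combination, with coefficients $\pm1,\pm i$, of four sequences with values in $[0,1]$. By convexity, some $u\in\{0,1\}^L$ has $\|u\|_*^2\ge cL\,G(L)$.

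To measure $R(x)$, use a block of length $L$ with input $x$ where $u_k=1$ and $a_0$ elsewhere. On the second half of the block,
$$f*y=R(x)\,h*u+f*z,$$
whatever the earlier inputs were. Correlating with $h*u$ gives an unbiased estimate of $R(x)$, with variance at most $4^d\sigma^2/\|u\|_*^2$.

Do this at $D=\lfloor N/L\rfloor$ equidistant points, and interpolate locally by polynomials of degree $\lceil s\rceil-1$. The mean square error at each point is at most $C[B^2D^{-2s}+\sigma^2/(LG(L))]$. If $D<\lceil s\rceil$, the zero estimate already satisfies this bound.

*Lower bound.* Put $D=\lceil(2B^2/\Delta)^{1/(2s)}\rceil$ and $L=\lfloor N/D\rfloor$. Then $c\Delta\le B^2D^{-2s}\le\Delta/2$.

If $L<2d$, then $\Delta\le CB^2N^{-2s}$. Use (6.2) with $2N$ bumps of height $cBN^{-s}$. At least $N$ bumps are never visited, and given the data their signs remain fair. The error is therefore at least $c\Delta$.

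If $L\ge2d$, the definition of $\Delta$ gives $\sigma^2/(LG(L))\ge\Delta/2$. Use (6.2) with $\epsilon^2=c_0\Delta$. Since $N\le2DL$, (6.1) yields
$$\varsigma_j^2\le C_1G(L)\max(1,D/j)^{2d}.$$
Let $p_j$ be the diagonal entries of $K$ in the basis of right singular vectors of $H_N$, so that $\sum p_j\le N\epsilon^2$. By Hadamard's inequality, for any $\Gamma>0$,
$$\log\det(I+\sigma^{-2}H_NKH_N^{\mathsf T})\le\sum_j\log\Big(1+\frac{p_j\varsigma_j^2}{\sigma^2}\Big)\le\frac{\Gamma N\epsilon^2}{\sigma^2}+\sum_j\log_+\frac{\varsigma_j^2}\Gamma .$$
Take $\Gamma=C_1G(L)\beta^{-2d}$ with $\beta=1/(32d)$. The last sum is at most
$$2d\sum_{j\le\beta D}\log(\beta D/j)\le2d\beta D=D/16 .$$
The term before it is at most $4C_1c_0\beta^{-2d}D$. For small $c_0$, Lemma 5 applies and gives the error $c\Delta$. ∎

For a fixed system, write

$$\lambda_p=\sum_\omega P_\omega(p)e^{i\omega p}+O(b^p),\qquad b<1, \tag{6.4}$$

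with finitely many distinct frequencies and non-zero polynomials $P_\omega$. Let $q-1$ be their largest degree, with $q=0$ if the sum is empty. Thus $q$ is the highest multiplicity of an undamped mode. Call $\omega$ *dominant* if $P_\omega$ has degree $q-1$.

**COROLLARY 1.** Under Assumptions 1–3 and 5, for fixed $\lambda$, $\sigma$ and $B$,
$$\mathcal E_N(\mathcal C(s,B))\asymp N^{-2s(2q+1)/(2s+2q+1)} .$$

**PROOF.** It suffices to show $G(L)\asymp L^{2q}$, which is clear for $q=0$. For $q\ge1$ and a dominant $\omega$,
$$\Big|\sum_{p<L}(1-p/L)\lambda_pe^{-i\omega p}\Big|\le\sqrt{G(L)}\le\sum_{p<L}|\lambda_p| .$$
Both outer expressions are of order $L^q$. On the left, the other frequencies contribute only $O(L^{q-1})$, by summation by parts. ∎

## 7. UNKNOWN UNDAMPED DYNAMICS

The filter of Lemma 4 requires the exact poles. For $q\ge1$ it can be replaced by a window with many vanishing moments, which needs only an estimate of one frequency.

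**THEOREM 5.** There is a procedure depending only on $N$, $s$ and $B$ such that, for every fixed system satisfying Assumptions 1–3 and 5 with $q\ge1$,
$$\sup_{R\in\mathcal C(s,B)}\ \sup_{x\in[0,1)}E(\hat R(x)-R(x))^2=O\big(N^{-2s(2q+1)/(2s+2q+1)}\big).$$

**PROOF.** For a smooth compactly supported $f$, Poisson summation gives

$$\sum_kf(k/L)e^{i\theta k}=L\int f(t)e^{i\theta Lt}dt+O(L^{-\nu}),\qquad|\theta|\le\pi, \tag{7.1}$$

for every $\nu$. The integral decays faster than any power of $L|\theta|$. Our estimate will be bounded, and equal to zero if a step is undefined. We may therefore ignore events whose probability is smaller than every negative power of $N$.

*Tuning.* Apply $a_1$ once, and then $a_0$ up to time $N_1=\lfloor N/2\rfloor$. Let $\tilde\omega$ maximize the modulus of
$$Y(\theta)=\sum_p\chi(p/N_1)\,y_{p+1}e^{-i\theta p}.$$
Outside an ignorable event, the noise in $Y$ is at most $N^{3/4}$ for all $\theta$. By (6.4) and (7.1), the signal is $O(N^q)$ everywhere and of exact order $N^q$ at dominant frequencies. It is $o(N^q)$ at distance at least $(\log N)/N$ from all of them.

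Hence $\tilde\omega$ is within $(\log N)/N$ of a dominant $\omega$, and $q$ is the integer nearest to $\log|Y(\tilde\omega)|/\log N$.

*Measurement.* Put $D=\lceil N^{(2q+1)/(2s+2q+1)}\rceil$, and use $D+1$ blocks of length $L=\lfloor N_1/(D+1)\rfloor$. In each block, with time counted from its start, compute
$$W=\sum_{k=1}^L\chi^{(r)}(k/L)e^{-i\tilde\omega k}y_k .$$
The coefficient of $R(x_l)$ in $W$ is $\beta_l=\sum_k\chi^{(r)}(k/L)e^{-i\tilde\omega k}\lambda_{k-l}$.

Consider first an earlier input, $-N\le l\le0$. Expand each polynomial in (6.4), evaluated at $k-l$, in powers of $k/L$. The coefficients are $O(N^{q-1})$. By (7.1), frequencies other than $\omega$ contribute less than any negative power of $N$, and so does the term $O(b^p)$.

For $j<q$, the function $t^j\chi^{(r)}(t)$ has at least $r-q+1$ vanishing moments. The frequency $\omega$ therefore contributes $O(N^q((\log N)/D)^{r-q+1})$. Choosing $r=r(s,q)$ large, we get $\sum_{-N\le l\le0}|\beta_l|=O(1)$.

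For $1\le l\le L$, the other frequencies contribute $O(L^{q-1})$, by summation by parts. The term of frequency $\omega$ is a Riemann sum, because $L|\omega-\tilde\omega|\to0$. We also have
$$\int_0^\infty t^{q-1}\chi^{(r)}(a+t)\,dt=(-1)^q(q-1)!\,\chi^{(r-q)}(a).$$
Hence, uniformly in $l$ and with $c_\omega\ne0$,
$$\beta_l=c_\omega L^q(\beta_l'+o(1)),\qquad \beta_l'=e^{-i\tilde\omega l}\chi^{(r-q)}(l/L).$$

The numbers $\beta_l'$ are known. Let $A$ be the set of $l$ for which $\beta_l'$ lies in the quadrant carrying the largest total modulus. Then $\gamma=\sum_{l\in A}\beta_l$ satisfies $|\gamma|\ge cL^{q+1}$.

In a block, apply a level $x$ at the times in $A$ and $a_0$ at the others. This gives
$$W=\gamma R(x)+O(1)+\text{Gaussian noise of variance }O(L),$$
with the same $\gamma$ in every block. Use $x=a_1$ in one block, obtaining $W_0$, and $D$ equidistant levels in the rest.

Outside an ignorable event, $|W_0|\ge|\gamma|/2$. So $\operatorname{Re}(W/W_0)$, clipped to $[-B,B]$, has mean square error $O(L^{-2q-1})$. Local interpolation gives the error $O(D^{-2s}+L^{-2q-1})$, which is the stated rate. ∎

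Without tuning, this rate is lost, even if the dynamics are revealed after the experiment.

**THEOREM 6.** Let Assumptions 1–3 and 5 hold, with $q\ge1$, $\sigma$ and $B$ fixed. For large $N$, every estimate satisfies
$$\sup_{R\in\mathcal C(s,B)}E\|\hat R-R\|^2\ge cN^{-2sq/(s+q)}$$
in each of the following cases:

(a) the system is fixed and the input is i.i.d., with any law, which may depend on $N$ and $\lambda$;

(b) $\lambda_p=(p+1)^{q-1}\cos\omega p$, and the input uses neither feedback nor the value of $\omega$. Here the bound holds on a set of $\omega\in[0,2\pi)$ of measure at least $\pi$, which may depend on $N$ and on the input.

**PROOF.** Use (6.2) with $D=\lceil N^{q/(s+q)}\rceil$ and $\epsilon=c_0D^{-s}$. For a fixed system, (6.1) gives $\varsigma_j^2\le C(N/j)^{2q}$. Since $\int_0^\infty\log(1+t^{-2q})\,dt<\infty$,

$$\log\det(I+\sigma^{-2}\epsilon^2H_NH_N^{\mathsf T})\le CN\epsilon^{1/q}\le Cc_0^{1/q}D . \tag{7.2}$$

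(a) The $u_k$ are i.i.d. given the signs, so $K\preceq\epsilon^2(I+\mathbf 1\mathbf 1^{\mathsf T})$. The rank-one term adds $O(\log N)$ to (7.2). Lemma 5 applies for small $c_0$.

(b) Here $K$ does not depend on $\omega$. Let $H^0$ be the matrix $H_N$ for $\omega=0$, and put $\Phi_\omega=\operatorname{diag}(e^{i\omega k})$ and $Z_\omega=\Phi_\omega H^0\Phi_\omega^*$. Then $H_N=(Z_\omega+Z_{-\omega})/2$, so
$$H_NKH_N^{\mathsf T}\preceq Z_\omega KZ_\omega^*+Z_{-\omega}KZ_{-\omega}^* .$$
The function $\log\det(I+\cdot)$ is subadditive and concave on positive semidefinite matrices. The average of $\Phi_\omega^*K\Phi_\omega$ over $\omega$ is $\operatorname{diag}K\preceq\epsilon^2I$. So the log-determinant of Lemma 5 has average at most twice the left side of (7.2) for $H^0$. For small $c_0$ this is at most $D/16$. Markov's inequality and Lemma 5 finish the proof. ∎

## 8. CONCLUSIONS

We have determined the best accuracy with which a Hammerstein non-linearity can be recovered when the experiment, as well as the estimate, is optimized. Under the assumptions of Section 2, the main findings are these:

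1. For strictly stable dynamics, the exact asymptotic error is given by (4.1)–(4.2), and it is attained without knowing the dynamics.
2. A three-phase input at the estimated peak frequency asymptotically needs at most $2\pi^2/9$ times the optimal number of samples. A white uniform input can need arbitrarily many times more.
3. For known finite-order dynamics, formula (6.3) covers all degrees of damping at finite sample sizes.
4. For unknown undamped dynamics, feedback improves the exponent of convergence, even on Hölder classes.

The results have the following limits:

1. The gains $\kappa$ and $\kappa_s$ are in general given by variational formulae, and the fraction $9/(2\pi^2)$ is proved sharp only for $\kappa$.
2. The guarantees for unknown dynamics are asymptotic for each fixed system. They are not uniform in the damping.
3. The procedures use the parameters of the function class and two reference inputs.

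Natural next questions are adaptation to unknown smoothness, and optimal excitation when a linear filter also precedes the non-linearity.
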